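\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ul}{\underline}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}\sloppy

\begin{frontmatter}
\title{Root-$N$ Normality Tests against Weak Nonlinear Distortions for Samples with Arbitrarily Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurtosis tests of normality lose power when samples are correlated, and they lose the detection rate $N^{-1/2}$ under strong long memory. We show that this loss can be avoided when the alternative is a weak nonlinear distortion of a Gaussian process. For a given polynomial distortion with finite memory, we build a statistic from clipped Fourier coefficients. We derive its normal limit, under the null hypothesis and under distortions of size $N^{-1/2}$, for every zero-mean stationary Gaussian vector process having a spectral density. The density is unknown and merely integrable. If it is bounded below, the limiting power tends, as a tuning constant grows, to that of the Neyman--Pearson test which knows the spectrum. One test reaches this power exactly for all such densities with a prescribed $L^1$ modulus of continuity. For memoryless distortions of a scalar process with almost everywhere positive spectral density, white noise is the unique least favorable color.
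\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec-intro}

A common reason to test a recorded signal for normality is to find out whether it has gone through a nonlinear device. Recorded signals are usually colored, and their spectrum is rarely known. The color must be taken into account to set the threshold of a test. This paper is about a further question: how much power does it cost?

Let $z(n)\in\RR^p$ be a zero-mean stationary Gaussian process, with
\[
S(\tau)=\E\{z(n)z(n-\tau)^T\}=\int_\TT e(\tau\nu)F(\nu)\,d\nu,
\]
where $\TT=\RR/\ZZ$ and $e(s)=\exp(2\pi\mathrm{i}s)$. Put $S=S(0)$, and let $\ul z(n)=(z(n),\dots,z(n-m))$ be a time embedding of $z$.

\begin{quote}
\textbf{Problem P:} Given $x(1),\dots,x(N)$, and without knowing $F$, test
\begin{equation}\label{eq-model}
H_0:\ x(n)=z(n)\quad\text{versus}\quad H_t:\ x(n)=z(n)+\frac{t}{\sqrt N}\,\varphi(\ul z(n)).
\end{equation}
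\end{quote}
Memoryless distortions correspond to $m=0$, and finite Volterra filters to polynomial $\varphi$.

The effect of correlation on the level of classical tests was described in \cite{Gasser,Moore}. Corrected tests, valid when covariances are summable, were given in \cite{Epps,LV,NCG}; see \cite{CG} for spatial data. ElBouch, Michel and Comon \cite{EMC} treated Mardia's multivariate kurtosis \cite{Mardia} under the mixing condition $\sum_\tau|S(\tau)|^2<\infty$. For $p=1$ the variance is asymptotic to $24N^{-1}\sum_\tau S(\tau)^4/S^4$, so every color inflates it. Their experiments on transformed autoregressive processes indeed show that scalar tests become weaker with correlation \cite{EMC2}. When the series diverges, one leaves the range of the Breuer--Major theorem \cite{BM}: fluctuations exceed $N^{-1/2}$ and need not be normal \cite{DM}. Normality tests under long memory have been studied for particular classes of spectra \cite{BG,PV}. To our knowledge, no test has been shown to keep the rate $N^{-1/2}$ for general spectral densities.

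Several ideas used below are classical. Weighting a bispectrum or trispectrum by inverse power spectra is standard in signal processing \cite{Hinich,GB}. In cosmology it gives optimal estimators of weak non-Gaussianity when the spectrum is known \cite{KSW,Babich}; these are the closest relatives of our statistic. Efficient inference under long memory is available for parametric spectra \cite{Robinson}. Hall and Jin \cite{HJ} found that independent noise is the hardest case in a different problem, the detection of a sparse mean. We borrow clipping from robust statistics \cite{Huber} and smooth periodization from \cite{Wick}.

\smallskip
\textbf{Contribution.}
We construct a statistic, computable in $O(N\log N)$ operations, and find its limit law under $H_0$ and $H_t$ for \emph{every} integrable $F$ (Theorem~\ref{th-law}). No smoothness and no rate of decay of $S(\tau)$ is required. For a given polynomial distortion and $F$ bounded below, we determine the best power achievable when $F$ is known, and our tests come arbitrarily close to it without this knowledge (Theorem~\ref{th-power}). For memoryless distortions, when the components share an almost everywhere positive spectrum, the power that they approach is \emph{larger} for every non-white color than the optimal power for independent samples (Theorem~\ref{th-white}). The rate $N^{-1/2}$ is kept when the distortion is unknown (Corollary~\ref{cor-omni}). The main new tool is a variance bound for products of clipped Fourier coefficients, which depends on the spectrum only through the total power (Lemma~\ref{lem-var}).

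\medskip
Section~\ref{sec-stat} defines the statistic and states the results, and Section~\ref{sec-tools} collects the tools. The null law and the mean under a distortion are derived in Sections~\ref{sec-null} and~\ref{sec-mean}. Section~\ref{sec-power} deals with optimality, and Section~\ref{sec-white} with memoryless distortions. Three proofs are placed in the appendices (Section~\ref{sec-app}).

\section{The clipped statistic}\label{sec-stat}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_r$ for the norm of $L^r(\TT)$, and $\|\nu\|$ for the distance from $\nu\in\TT$ to $0$. The following is assumed throughout.

\begin{assumption}\label{ass}
The process $z$ has a spectral density $F\in L^1(\TT)$, and $\E|\varphi(\ul z(0))|^2<\infty$.
\end{assumption}

We say that $F$ has \emph{full rank} if it is positive definite almost everywhere. In terms of Wick powers \cite{Janson}, the perturbation has a Hermite expansion
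\[
y(n)=\varphi(\ul z(n))=\sum_{r\ge0}\Gamma_r[\wick{\ul z(n)^{\otimes r}}],
\]
where $\Gamma_r$ is a real symmetric $r$-linear map with values in $\RR^p$. The test is tuned to a target
\begin{equation}\label{eq-psi}
\psi(\ul z(n))=\sum_{q=2}^QA_q[\wick{\ul z(n)^{\otimes q}}],
\end{equation}
and it uses only the maps $A_q$. Every polynomial is of this form up to an affine term. For degree at most three, $A_2$ and $A_3$ are its ordinary quadratic and cubic parts. Multilinear maps are extended to complex arguments without conjugation. If $v\in\CC^p$ is attached to the frequency $\nu$, we write $\ul v=(v,e(-\nu)v,\dots,e(-m\nu)v)$.

\subsection{Definition}

Fix an integer $K\ge3$.

\emph{Taper.} Choose a smooth $h\ge0$ supported in $[0,1+1/K]$ such that $\sum_{j\in\ZZ}h(s+j)^2=1$. Then $h\le1$, with equality on $[1/K,1]$. Let $L=\lfloor N/(1+1/K)\rfloor$. For any sequence $x$, put
\[
\hat x_k=L^{-1/2}\sum_{n=1}^Nh(n/L)\,x(n)\,e(-kn/L),\qquad k\in\ZZ_L .
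\]

\emph{Clipping.} Let $u_R(v)=v/\sqrt{1+|v|^2/R}$, and $u=u_K$. The map $u_R$ is $1$-Lipschitz, is bounded by $\sqrt R$, and has bounded second derivatives. It commutes with multiplication by complex numbers of modulus one.

\emph{Bands.} Let $J_b=\{\nu:\ b-1+1/K<2K\|\nu\|<b-1/K\}$ for $1\le b\le K$. Let $\Pi_q$ be the set of $\nu=(\nu_0,\dots,\nu_q)\in\TT^{q+1}$ with zero sum, equipped with its uniform probability $d\nu$. Let $\Omega_q\subset\Pi_q$ consist of the points whose coordinates lie in $q+1$ distinct bands.

\emph{Weights.} Cut $(0,1/2)$ into $B=\lceil\log N\rceil$ equal arcs. On each arc, let $\hat F_R$ be the average of $u_R(\hat x_k)u_R(\hat x_k)^*$ over the $k/L$ in that arc, and put $\hat F_R(-\nu)=\overline{\hat F_R(\nu)}$. The spectral estimate is $\hat F=\hat F_B$. For a positive semidefinite matrix $P$, let
\[
\chi(P)=\min\{1,K\lambda_{\min}(P)\}^2,\qquad a(P)=\chi(P)P^{-1},
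\]
with $a(P)=0$ if $P$ is singular. Both maps are bounded and Lipschitz. For a matrix function $P(\nu)$, define the symmetric kernel
\[
w^P_\nu[v_0,\dots,v_q]=\frac1{q+1}\sum_{i=0}^q\big(a(P(\nu_i))v_i\big)^TA_q\big[(\chi(P(\nu_j))\,\ul v_j)_{j\ne i}\big].
\]

For a sequence $\gamma=(\gamma_k)$ in $\CC^p$, let
\begin{equation}\label{eq-T}
T(P,\gamma)=\sum_{q=2}^QL^{-q/2}\sum_{k\in\ZZ_L^{q+1}:\ k/L\in\Omega_q}w^P_{k/L}[u(\gamma_{k_0}),\dots,u(\gamma_{k_q})].
\end{equation}
The test variable is $T_K=T(\hat F,\hat x)$. It is real, by the symmetry $k\mapsto-k$. Its variance is estimated by
\begin{equation}\label{eq-Vhat}
\hat V_K=\sum_{q=2}^Q(q+1)!\int_{\Omega_q}\E_v\big|w^{\hat F}_\nu[v_0,\dots,v_q]\big|^2d\nu ,
\end{equation}
where $\E_v$ is over independent vectors with $\E\{v_iv_i^*\}=\hat F_K(\nu_i)$. For the finitely many $N$ at which some arc contains no $k/L$, set $T_K=\hat V_K=0$.

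Let $\Phi$ be the standard normal distribution function, $0<\alpha<1/2$, and $c_\alpha=\Phi^{-1}(1-\alpha)$. The test $\phi_K$ rejects $H_0$ when
\[
T_K>c_\alpha\max(\hat V_K,1/K)^{1/2}.
\]

\subsection{Results}

For $\nu\in\Pi_q$, let $\eta_0,\dots,\eta_q$ be independent circular complex Gaussian vectors with covariances $F(\nu_i)$. Put
\[
\Lambda^A=\frac1{q+1}\sum_{i=0}^q\big(F(\nu_i)^{-1}\eta_i\big)^TA_q[(\ul\eta_j)_{j\ne i}],\qquad
\varpi=1_{\Omega_q}(\nu)\prod_{i=0}^q\frac{\chi(F(\nu_i))}{\sqrt{1+|\eta_i|^2/K}} .
\]
Define $\Lambda^\Gamma$ in the same way from $\Gamma_q$, and let $\kappa_q=(1+1/K)^{-1/2}\int h^{q+1}$. Products containing $\varpi$ are zero where $\varpi=0$.

\begin{theorem}\label{th-law}
Under Assumption~\ref{ass} and $H_t$, for every fixed $K$ and $t\in\RR$, the statistic $T_K$ converges in law to $\mathcal N(tD_K,V_K)$, and $\hat V_K\to V_K$ in probability, where
\begin{align}
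V_K&=\sum_{q=2}^Q(q+1)!\int_{\Pi_q}\E\{\varpi^2|\Lambda^A|^2\}\,d\nu,\label{eq-V}\\
D_K&=\sum_{q=2}^Q\kappa_q\,(q+1)!\int_{\Pi_q}\E\{\varpi\,\Lambda^A\overline{\Lambda^\Gamma}\}\,d\nu.\label{eq-D}
\end{align}
\end{theorem}

For $F$ of full rank, define the \emph{information} of the target $\psi$ by
\begin{equation}\label{eq-I}
\boxed{\II(F)=\int_\TT\tr\big(F^{-1}F_\psi\big)\,d\nu+\E\tr\big(\partial\psi(\ul z(0))^2\big)}
\end{equation}
Here $F_\psi$ is the spectral density of $\psi(\ul z(n))$, and $\partial\psi$ is the $p\times p$ Jacobian with respect to the current sample $z(n)$. Lemma~\ref{lem-I} below shows that $\II(F)\in[0,\infty]$. Set
\[
\pi(t,F)=\Phi\big(t\sqrt{\II(F)}-c_\alpha\big),
\]
with $\pi(t,F)=1$ if $\II(F)=\infty$. A sequence of tests has \emph{asymptotic level $\alpha$ at $F$} if the upper limit of its rejection probability under $H_0$ is at most $\alpha$.

\begin{theorem}\label{th-power}
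Let $\varphi=\psi$ and $t>0$.
\begin{itemize}
\item[(i)] Each $\phi_K$ has asymptotic level $\alpha$ at every $F$. If $F$ has full rank and $\II(F)>0$, then
\[
\lim_{K\to\infty}\lim_{N\to\infty}\mathbb P_{H_t}(\phi_K\text{ rejects})=\pi(t,F).
\]
\item[(ii)] Let $\omega$ be positive and nondecreasing on $(0,1/2]$, with $\omega(0+)=0$. Let $\mathcal F_\omega$ be the class of spectral densities such that $\|F(\cdot+s)-F\|_1=O(\omega(s))$. There is a deterministic sequence $K_N$, not depending on $F$ or $t$, such that $\phi_{K_N}$ has asymptotic level $\alpha$ at every $F\in\mathcal F_\omega$. Its power tends to $\pi(t,F)$ for every $F\in\mathcal F_\omega$ of full rank with $\II(F)>0$.
\item[(iii)] Suppose $F\ge c\,\mathrm{Id}$ almost everywhere for some $c>0$. For any sequence of tests of asymptotic level $\alpha$ at $F$, even one designed knowing $F$, $\psi$ and $t$, the upper limit of the power is at most $\pi(t,F)$.
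\end{itemize}
\end{theorem}

Every spectral density belongs to some $\mathcal F_\omega$. The single choice $\omega(s)=1/\log(1/s)$ covers all stationary ARMA, fractional ARIMA and Gegenbauer models.

\begin{theorem}\label{th-white}
Let $m=0$ and $\psi\ne0$. Let $F=fS$, where $S$ is positive definite and $f$ is a scalar function, positive almost everywhere, with $\int f=1$. Then $\II(fS)\ge\II(S)$, with equality only if $f=1$ almost everywhere.
\end{theorem}

For $p=1$, every full-rank spectrum has this form. The last result needs no target.

\begin{corollary}\label{cor-omni}
For each $p$ there is one test, of asymptotic level $\alpha$ at every $F$, with the following property. Let $F$ have full rank, let $m$ be arbitrary, and let $\varphi$ have a Hermite component of order at least two with positive information. Then
\[
\lim_{t\to\infty}\liminf_{N\to\infty}\mathbb P_{H_t}(\text{rejection})=1 .
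\]
For $p=1$ and $m=0$, this covers every square-integrable $\varphi$ that is not almost everywhere affine.
\end{corollary}

\section{Gaussian and combinatorial tools}\label{sec-tools}

Lemma~\ref{lem-cov} bounds the total correlation between clipped coefficients. Lemma~\ref{lem-var} turns this into a variance bound, and Lemma~\ref{lem-pert} controls perturbations. Together they let us replace $z$ by a model with independent Fourier coefficients. In Sections~\ref{sec-tools}--\ref{sec-mean}, $K$ and the $A_q$ are fixed, and the constants $C$ may depend on them.

\subsection{Lemmas}

Let $G=F^{1/2}$, so that $\|G\|_2^2=\tr S$. We may assume that $z(n)=\int e(n\nu)G(\nu)\,dW(\nu)$, where $g(n)=\int e(n\nu)\,dW(\nu)$ is a real standard Gaussian white noise. Put
\[
\mathcal H(\nu)=\frac1L\sum_nh(n/L)e(n\nu),\qquad \theta_k(\nu)=(1+L\|\nu-k/L\|)^{-2}.
\]
Poisson's formula gives $|\mathcal H(\nu)|\le C_j(1+L\|\nu\|)^{-j}$ for every $j$. Also $\sum_k\theta_k\le C$.

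A sequence $X=(X_k)_{k\in\ZZ_L}$ is called \emph{$M$-admissible} if
\[
X_k=f_k(\gamma_k),\qquad \gamma_k=L^{1/2}\int\mathcal H(\nu-k/L)\,G_k(\nu)\,dW(\nu),
\]
where the following conditions hold. The $G_k$ are deterministic $2p\times p$ matrix functions with $\sum_k\int\theta_k|G_k|^2\le M$. The $f_k:\CC^{2p}\to\CC$ are deterministic, odd, continuously differentiable in the real sense, bounded by $M$ and $M$-Lipschitz. Note that $\hat z_k$ has the form $\gamma_k$, with $G_k=G$ padded by zeros. Write
\[
d(X)^2=\frac1L\sum_k\E|X_k|^2,\qquad \check X(n)=L^{-1/2}\sum_kX_k\,e(kn/L).
\]
In the next three lemmas, $C$ may depend on $M$, but not otherwise on the $G_k$.

\begin{lemma}\label{lem-cov}
Let $X$ be $M$-admissible. Let $r(k,l)$ be the norm of the cross-covariance matrix of $\gamma_k$ and $\gamma_l$, seen as real vectors. Then
\[
\sum_{k,l}r(k,l)\le CL,\qquad \sum_{k,l}|\E X_k\bar X_l|\le CL\,d(X),\qquad \E\exp\big(|\check X(n)|^2/C\big)\le2 .
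\]
\end{lemma}

\begin{proof}
The decay of $\mathcal H$ gives
\[
r(k,l)\le CL\sum_\pm\int\theta_k(\nu)^2\,\theta_l(\pm\nu)^2\,|G_k(\nu)|\,|G_l(\pm\nu)|\,d\nu .
\]
Call $(k,l)$ \emph{$R$-distant} if $\|k/L\|$ and $\|l/L\|$ differ by at least $R/L$. For such a pair, $\theta_k(\nu)\theta_l(\pm\nu)\le C/(1+R)$. By the Cauchy--Schwarz inequality, $\int(\sum_k\theta_k|G_k|)^2\le CM$. Hence the sum of $r(k,l)$ over $R$-distant pairs is at most $CL/(1+R)$. The case $R=0$ is the first claim.

Gaussian interpolation between the joint law of $(\gamma_k,\gamma_l)$ and the product of its marginals gives the standard inequality
\begin{equation}\label{eq-interp}
|\mathrm{Cov}(f(\gamma_k),\tilde f(\gamma_l))|\le C\,\mathrm{Lip}(f)\,\mathrm{Lip}(\tilde f)\,r(k,l).
\end{equation}
The $X_k$ are centered, because the $f_k$ are odd. For $R\ge1$, the $R$-distant pairs therefore contribute at most $CL/R$ to the second sum. Each $k$ belongs to at most $CR$ other pairs, so these contribute at most $CRL\,d(X)^2$. If $d(X)>0$, take $R=M/d(X)$; otherwise there is nothing to prove.

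Finally, write $(\gamma_k)_k$ as a linear image of a standard Gaussian vector. As a function of that vector, $\check X(n)$ is centered, and its squared gradient is at most $CL^{-1}\sum r(k,l)\le C$. Gaussian concentration gives the last claim.
\end{proof}

For scalar sequences $X^0,\dots,X^q$, with $2\le q\le Q$, define
\begin{equation}\label{eq-cT}
\cT(X^0,\dots,X^q)=L^{-q/2}\sum_{k_0+\dots+k_q=0}\ \prod_iX^i_{k_i}=L^{-1/2}\sum_{n\in\ZZ_L}\prod_i\check X^i(n).
\end{equation}

\begin{lemma}\label{lem-var}
If $X^0,\dots,X^q$ are $M$-admissible and supported in distinct bands, then
\[
\E|\cT(X^0,\dots,X^q)|^2\le C\min_id(X^i)+C/L .
\]
\end{lemma}

\begin{proof}
Replace each $G_k$ by its restriction to $\{\|\nu-k/L\|\le1/(2K^2)\}$. The sequences remain admissible. By the decay of $\mathcal H$, each $\gamma_k$ changes in mean square by less than any power of $1/L$. So do $\cT$ and the $d(X^i)$, because the $f_k$ are bounded and Lipschitz.

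The values of $\|\nu\|$ in distinct bands differ by more than $1/K^2$. After the replacement, the sequences $X^i$ thus depend on $W$ over disjoint symmetric subsets of $\TT$, and they are independent. Consequently
\[
\E|\cT|^2=L^{-q}\sum_{k,l}\prod_{i=0}^q\E X^i_{k_i}\bar X^i_{l_i},
\]
where both $k$ and $l$ have zero sum. Choose an index $i_0$ that maximizes $d(X^i)$. Bound the corresponding factor by $M^2$; this is where clipping is essential. Since $(k_{i_0},l_{i_0})$ is determined by the other indices, Lemma~\ref{lem-cov} gives $\E|\cT|^2\le C\prod_{i\ne i_0}d(X^i)$. It remains to use $d(X^i)\le M$.
\end{proof}

\begin{lemma}\label{lem-pert}
Let $X^0,\dots,X^q$ be $M$-admissible, and let $\mu=\max_{i,n}|\check X^i(n)|$. There is a random variable $Z\ge0$, depending only on $X^1,\dots,X^q$, with $\E Z^2\le C\min_{i\ge1}d(X^i)^{1/2}$, such that the following holds. For all sequences $Y^i$ with $\sum_k|Y^i_k|^2\le s^2$,
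\begin{gather}
|\cT(Y^0,X^1,\dots,X^q)|\le sZ,\label{eq-one}\\
\Big|\cT(X+Y)-\cT(X)-\sum_i\cT(X^0,\dots,Y^i,\dots,X^q)\Big|\le \frac{Cs^2(s+\mu)^{q-1}}{\sqrt L}.\label{eq-two}
\end{gather}
Moreover $\E\mu^j\le C_j(1+\log L)^{j/2}$ for every $j$.
\end{lemma}

\begin{proof}
Use the last expression in \eqref{eq-cT}, and $\sum_n|\check Y^i(n)|^2\le s^2$. The Cauchy--Schwarz inequality gives \eqref{eq-one}, with $Z^2=L^{-1}\sum_n\prod_{i\ge1}|\check X^i(n)|^2$. By Lemma~\ref{lem-cov}, all moments of $\check X^i(n)$ are bounded and $\E|\check X^i(n)|^2\le Cd(X^i)$. Splitting off one factor $|\check X^i(n)|$ gives the bound on $\E Z^2$.

Each term on the left of \eqref{eq-two} contains at least two factors $\check Y$. Apply the Cauchy--Schwarz inequality to two of them, and bound the other $q-1$ factors by $s+\mu$. The moments of $\mu$ follow from the exponential bound of Lemma~\ref{lem-cov}.
\end{proof}

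These lemmas apply to \eqref{eq-T}. Expanding over coordinates, delays and bands shows that $T(P,\gamma)$ is a fixed finite linear combination of forms \eqref{eq-cT} with
\begin{equation}\label{eq-rows}
X^i_k=\beta^i_k\,u(\gamma_k).
\end{equation}
Here $\beta^i_k$ is a row of $a(P(k/L))$ or of $\chi(P(k/L))\,\mathrm{Id}$, multiplied by a delay factor $e(-sk/L)$ and by the indicator of a band. The $q+1$ bands are distinct. This expansion also shows that $T_K$ is computed with a bounded number of fast Fourier transforms.

\subsection{A reference model with independent coefficients}\label{sec-ref}

Let $G^\circ$ be a Fej\'er mean of $G$, and $F^\circ=(G^\circ)^2$. Let $z^\circ$ be the finite moving average of $g$ with transfer function $G^\circ$. For an integer $\bar r\ge Q$, put
\[
y^\circ(n)=\sum_{r\le\bar r}\Gamma_r[\wick{\ul z^\circ(n)^{\otimes r}}],\qquad \xi_k=G^\circ(k/L)\,\hat g_k .
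\]
Wick powers depend continuously on their Gaussian argument. We can therefore fix a sequence of such reference models along which $\|G-G^\circ\|_2\to0$ and $\E|y(0)-y^\circ(0)|^2\to0$. We write $o_*(1)$ for a nonnegative quantity whose upper limit as $N\to\infty$ tends to zero along this sequence.

The sequence $\hat x$ is the unitary Fourier transform on $\ZZ_L$ of the \emph{folded} sequence $\tilde x(n)=\sum_jh(n/L+j)\,x(n+jL)$. The normalization of $h$ has two consequences. First,
\begin{equation}\label{eq-bessel}
\sum_k|\hat x_k|^2\le\sum_{n=1}^N|x(n)|^2 .
\end{equation}
Second, $\tilde g$ is a standard white noise on $\ZZ_L$. Hence the $\xi_k$, $0\le k\le L/2$, are independent, $\xi_{-k}=\bar\xi_k$, and $\xi_k$ is circular for $0<k<L/2$. By symmetry we obtain a rule that will be used twice.

\begin{quote}
\textbf{Pairing rule.} Consider an expression that is multilinear in several factors, each an odd or an even function of a single $\xi_k$. Its mean is zero unless the indices of the odd factors can be grouped into pairs of the form $(k,\pm k)$.
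\end{quote}

Since $G^\circ$ is Lipschitz,
\begin{equation}\label{eq-close}
\frac1L\sum_k\E|\hat z_k-\xi_k|^2=\sum_k\int|\mathcal H(\nu-k/L)|^2\,|G(\nu)-G^\circ(k/L)|^2d\nu=o_*(1).
\end{equation}
Also $\sum_k\int\theta_k(\nu)|G^\circ(k/L)|^2d\nu\le C\|G^\circ\|_2^2\le C\|G\|_2^2$ for large $L$. Thus the sequences \eqref{eq-rows} built from $\hat z$ or $\xi$ with deterministic $P$, and their differences, are $M$-admissible for large $N$: take $\gamma_k=(\hat z_k,\xi_k)$. The constant $M$ does not depend on the reference model.

The next lemma removes the estimated weights. It is proved in Appendix~\ref{app-weights}.

\begin{lemma}\label{lem-weights}
Let $\bar F$ be the expectation of $\hat F$ under $H_0$. Then
\begin{equation}\label{eq-Fclose}
\frac1L\sum_{k/L\in\bigcup_bJ_b}|\bar F(k/L)-F^\circ(k/L)|=o_*(1).
\end{equation}
Under $H_t$, we have $T_K=T(\bar F,\hat x)+o_P(1)$ and $\hat V_K\to V_K$ in probability. Under $H_0$, $\E|T_K|$ is bounded uniformly over $N$ and over all $F$ with $\tr S\le\sigma$, for each finite $\sigma$.
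\end{lemma}

\section{Variance and limit law under the null hypothesis}\label{sec-null}

Formula \eqref{eq-V} can be written
\begin{equation}\label{eq-V2}
V_K(F)=\sum_q(q+1)!\int_{\Omega_q}\E\big|w^F_\nu[u(\eta_0),\dots,u(\eta_q)]\big|^2d\nu .
\end{equation}
The integrand is a bounded continuous function of the $F(\nu_i)$, and each $\nu_i$ is uniform under $d\nu$. So $V_K$ is continuous in $F\in L^1$.

\begin{proposition}\label{prop-null}
$T(\bar F,\hat z)$ converges in law to $\mathcal N(0,V_K)$, and its second moment tends to $V_K$.
\end{proposition}

\begin{proof}
Let $T^\circ=T(F^\circ,\xi)$. Let $X^i$ and $X^{\circ i}$ be the sequences \eqref{eq-rows} associated with $(\bar F,\hat z)$ and $(F^\circ,\xi)$. By \eqref{eq-close} and \eqref{eq-Fclose},
\begin{equation}\label{eq-dsmall}
d(X^i-X^{\circ i})=o_*(1).
\end{equation}
Replace the factors one at a time and apply Lemma~\ref{lem-var}. This gives $\E|T(\bar F,\hat z)-T^\circ|^2=o_*(1)$. Since $V_K(F^\circ)\to V_K(F)$, it suffices to prove the proposition for $T^\circ$, with the reference model fixed.

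In $\E\{T^\circ\overline{T^\circ}\}$, the pairing rule leaves only pairs of tuples $k,l$ that agree up to order and signs. Circularity gives $\E\{u(\xi_k)u(\xi_k)^T\}=0$, so $l$ must be one of the $(q+1)!$ permutations of $k$. What remains is a Riemann sum for $V_K(F^\circ)$.

Now expand the moment of order $j$ as a sum over $j$ tuples, of lengths $q_1+1,\dots,q_j+1$. All terms are bounded. Indices in one tuple lie in distinct bands and cannot be paired with each other. A pairing therefore defines a multigraph without loops on $j$ vertices, with $E=\frac12\sum(q_i+1)$ edges and, say, $c$ components. Each edge carries one element of $\ZZ_L$, and each vertex imposes a signed zero-sum constraint. The values on a spanning forest are determined by the other values, so there are at most $CL^{E-j+c}$ solutions. The normalization is $L^{-E+j/2}$, and the contribution is $O(L^{c-j/2})$.

Each component has at least two vertices. Hence only the graphs made of $j/2$ two-vertex components contribute to the limit. For these, the configurations in which two components share an index up to sign contribute $O(1/L)$. For all other configurations the expectation factorizes. Odd moments thus tend to zero, and even moments equal $(j-1)!!\,(\E|T^\circ|^2)^{j/2}+o(1)$. These are the moments of the stated normal law.
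\end{proof}

\section{Mean under a weak distortion}\label{sec-mean}

Let $\dot u(v)$ be the real differential of $u$ at $v$. It is bounded, Lipschitz and even. By the symmetry of the kernel, the derivative of $T(P,\gamma)$ in the direction $N^{-1/2}Y$ is
\[
\dot T(P,\gamma,Y)=\frac1{\sqrt N}\sum_q\frac{q+1}{L^{q/2}}\sum_{k/L\in\Omega_q}w^P_{k/L}[\dot u(\gamma_{k_0})Y_{k_0},u(\gamma_{k_1}),\dots,u(\gamma_{k_q})].
\]
For $(P,\gamma)=(\bar F,\hat z)$ or $(F^\circ,\xi)$, and any random $Y$, inequality \eqref{eq-one} gives
\begin{equation}\label{eq-dotbound}
\E|\dot T(P,\gamma,Y)|\le C\Big(\frac1L\sum_k\E|Y_k|^2\Big)^{1/2}.
\end{equation}

We first rewrite $D_K$. Let $\eta$ be circular with invertible covariance $P$. Gaussian integration by parts gives $\E\{\dot u(\eta)\}v=\E\{u(\eta)\,2\,\mathrm{Re}(\eta^*P^{-1}v)\}$. By circularity this equals $\E\{u(\eta)\,\eta^*P^{-1}v\}$. Apply this identity to $\eta_0$ and symmetrize over the $q+1$ frequencies. Then \eqref{eq-D} is seen to equal
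\begin{equation}\label{eq-D2}
D_K(F)=\sum_q\kappa_q(q+1)!\int_{\Omega_q}\E\,w^F_\nu\Big[\dot u(\eta_0)\overline{\Gamma_q[\ul\eta_1,\dots,\ul\eta_q]},u(\eta_1),\dots,u(\eta_q)\Big]d\nu .
\end{equation}
The integrand is continuous in the $G(\nu_i)$ and bounded by $C\prod_{i\ge1}|G(\nu_i)|$. The map $F\mapsto G$ is continuous from $L^1$ to $L^2$. Hence $D_K$ is finite, and for fixed $\Gamma_q$ it is continuous in $F\in L^1$.

\begin{proposition}\label{prop-mean}
Under $H_t$,
\[
T(\bar F,\hat x)=T(\bar F,\hat z)+t\,\dot T(\bar F,\hat z,\hat y)+o_P(1),\qquad \E|\dot T(\bar F,\hat z,\hat y)-D_K|\to0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} The process $y^\circ$ is finitely dependent and has moments of all orders. The bands stay away from frequency zero, so its mean contributes a negligible amount there. Hence $\E|\hat y_k^\circ|^4$ is bounded uniformly in $N$ and in $k/L\in\bigcup_bJ_b$. By \eqref{eq-bessel}, $L^{-1}\sum_k\E|\hat y_k-\hat y_k^\circ|^2=o_*(1)$. It follows that
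\begin{equation}\label{eq-ui}
\lim_{R\to\infty}\limsup_{N\to\infty}\frac1L\sum_{k/L\in\bigcup_bJ_b}\E\big\{|\hat y_k|^2\,1_{|\hat y_k|>R}\big\}=0 .
\end{equation}

Let $\delta=t/\sqrt N$ and $Y^i_k=\beta^i_k\{u(\hat z_k+\delta\hat y_k)-u(\hat z_k)\}$. Then $\sum_k|Y^i_k|^2=O_P(1)$, so the right side of \eqref{eq-two} is $o_P(1)$. Moreover,
\[
|Y^i_k-\delta\beta^i_k\dot u(\hat z_k)\hat y_k|\le C|\delta\hat y_k|\min(1,|\delta\hat y_k|).
\]
By \eqref{eq-ui}, the sum over the bands of the squares of these errors tends to zero in mean. Inequality \eqref{eq-one} now gives the first claim.

\emph{Step 2: passage to the reference model.} We have
\[
\E|\dot T(\bar F,\hat z,\hat y)-\dot T(F^\circ,\xi,\hat y^\circ)|=o_*(1).
\]
To see this, first replace the undifferentiated factors, using \eqref{eq-dsmall} and the bound on $\E Z^2$. Next replace $\beta_k\dot u(\hat z_k)$ by $\beta^\circ_k\dot u(\xi_k)$. Their difference is bounded, and its mean size is $o_*(1)$ by \eqref{eq-close} and \eqref{eq-Fclose}; so \eqref{eq-ui} and \eqref{eq-one} apply. Finally replace $\hat y$ by $\hat y^\circ$, using \eqref{eq-dotbound}. By continuity of $D_K$, it remains to show that $\dot T(F^\circ,\xi,\hat y^\circ)\to D_K(F^\circ)$ in $L^1$ for a fixed reference model.

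\emph{Step 3: effect of the taper.} Let $\zeta(n)=L^{-1/2}\sum_k\xi_ke(kn/L)$. This is the circular moving average of $\tilde g$ with transfer function $G^\circ$. Since $\E\{g(n)\mid\tilde g\}=h(n/L)\tilde g(n)$, we have
\[
\E\{\ul z^\circ(n)\mid\tilde g\}=h(n/L)\,\ul\zeta(n)+O(1/L)
\]
in $L^2$. Gaussian conditional expectation commutes with Wick products \cite{Janson}. Therefore, again in $L^2$,
\begin{equation}\label{eq-cond}
\E\{\tilde y^\circ(n)\mid\tilde g\}=\sum_{r\le\bar r}h_r(n/L)\,\Gamma_r[\wick{\ul\zeta(n)^{\otimes r}}]+O(1/L),
\end{equation}
where $h_r(s)=\sum_jh(s+j)^{r+1}$.

The residual $\rho(n)=\tilde y^\circ(n)-\E\{\tilde y^\circ(n)\mid\tilde g\}$ can be discarded. Indeed, by \eqref{eq-one} its contribution to $\dot T$ has the form $L^{-1}\sum_nv(n)^T\rho(n)$, where $v$ is a function of $\tilde g$ and $\E\sum_n|v(n)|^2\le CL$. Given $\tilde g$, the values of $g$ in different classes modulo $L$ are independent. So the $\rho(n)$ are conditionally centered and finitely dependent on $\ZZ_L$. The conditional variance of the contribution is at most
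\[
CL^{-2}\sum_n|v(n)|^2\ \max_n\E\{|\rho(n)|^2\mid\tilde g\}.
\]
The maximum has mean $O(L^{1/2})$, because fourth moments are bounded. The contribution is thus $O(L^{-1/4})$ in $L^1$. The error term in \eqref{eq-cond} is negligible by \eqref{eq-dotbound}.

Expand $h_r(s)=\sum_jc_{rj}e(js)$. The series converges absolutely, and $c_{r0}=\int h^{r+1}$. By \eqref{eq-dotbound} and dominated convergence, we may treat each pair $(r,j)$ separately. For $r=0$ the Fourier transform is supported at $k=j$, which is outside the bands for large $L$. For $r\ge1$ it is
\[
Y_k=c_{rj}L^{-(r-1)/2}\sum_{l_1+\dots+l_r=k-j}\Gamma_r[\wick{\ul\xi_{l_1}\otimes\dots\otimes\ul\xi_{l_r}}].
\]
These Wick products are orthogonal unless their indices are permutations of each other. Removing the $O(L^{r-1})$ tuples $l\in\ZZ_L^r$ with two entries equal up to sign therefore changes $Y$ by a sequence with normalized mean square $O(1/L)$. For the remaining tuples the Wick product is the ordinary product.

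\emph{Step 4: counting.} The contribution of order $q$ to $\dot T$ is now
\[
(q+1)\sqrt{L/N}\;L^{-(q+r)/2}\sum_{k,l}w^{F^\circ}_{k/L}\big[\dot u(\xi_{k_0})\,c_{rj}\Gamma_r[\ul\xi_{l_1},\dots,\ul\xi_{l_r}],u(\xi_{k_1}),\dots,u(\xi_{k_q})\big],
\]
where $k_0=-k_1-\dots-k_q$ and
\begin{equation}\label{eq-constraint}
k_1+\dots+k_q+l_1+\dots+l_r=-j\quad\text{in }\ZZ_L .
\end{equation}
Every term has bounded second moment. It has $q+r$ odd factors, and one even factor $\dot u(\xi_{k_0})$. Call a term \emph{matched} if $r=q$, $j=0$, and $l$ is a permutation of $(-k_1,\dots,-k_q)$.

Apply the pairing rule to the product of an unmatched term and the conjugate of another. There are $q+r$ pairs, each carrying one element of $\ZZ_L$. If some pair links the two terms, \eqref{eq-constraint} determines its value from the others. If no pair does, then $r=q$ and $l$ is a permutation of $(\pm k_1,\dots,\pm k_q)$. For large $L$ at least one sign is $+$, since the term is unmatched. Then \eqref{eq-constraint} leaves at most two values for the corresponding $k_i$. In both cases there are $O(L^{q+r-1})$ possibilities. The unmatched terms thus have total mean square $O(1/L)$.

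There are $O(L^q)$ matched terms, and each is independent of all but $O(L^{q-1})$ of the others. Their total has variance $O(1/L)$. Its mean is a Riemann sum, in which each $k$ occurs $q!$ times. Since $\sqrt{L/N}\,c_{q0}\to\kappa_q$, the limit is the term of order $q$ in \eqref{eq-D2}, evaluated at $F^\circ$.
\end{proof}

Theorem~\ref{th-law} follows from Lemma~\ref{lem-weights} and Propositions~\ref{prop-null} and~\ref{prop-mean}.

\begin{remark}\label{rem-unif}
These proofs use the laws of $z$ and $y$ only through $\|G\|_2$, $\E|y(0)|^2$, $\|G-G^\circ\|_2$ and $\E|y(0)-y^\circ(0)|^2$. For $\varphi=\psi$, Theorem~\ref{th-law} therefore holds, with the same limits, if the sample of size $N$ is generated with $t_N\to t$ and with a density $F_N\to F$ in $L^1$.
\end{remark}

\section{Optimal power}\label{sec-power}

The following identity is proved in Appendix~\ref{app-I}.

\begin{lemma}\label{lem-I}
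If $F$ has full rank, then $\II(F)=\sum_{q=2}^Q(q+1)!\int_{\Pi_q}\E|\Lambda^A|^2\,d\nu$.
\end{lemma}

Let $\varphi=\psi$, and let $F$ have full rank. As $q\ge2$, each pair $(\nu_i,\nu_j)$ is uniform on $\TT^2$, so the measure of $\Omega_q$ tends to one as $K\to\infty$. Hence $\varpi\to1$ in measure, with $0\le\varpi\le1$. Also $\kappa_q\to1$, with $\kappa_q\le1$. Fatou's lemma and the inequalities $(\min_q\kappa_q)V_K\le D_K\le\II(F)$ and $V_K\le \II(F)$ give
\begin{equation}\label{eq-lim}
V_K\to\II(F),\qquad D_K\to\II(F),\qquad D_K/\sqrt{V_K}\to\sqrt{\II(F)},
\end{equation}
where the last limit is for $0<\II(F)\le\infty$. Together with Theorem~\ref{th-law}, this proves Theorem~\ref{th-power}(i).

\subsection{A single test: proof of Theorem~\ref{th-power}(ii)}

Let $\mathcal K_j$ be the set of spectral densities with $\|F\|_1\le j$ and $\|F(\cdot+s)-F\|_1\le j\omega(s)$ for $0<s\le1/2$. These sets increase to $\mathcal F_\omega$, and they are compact in $L^1$ by the Kolmogorov--Riesz theorem. Let $\epsilon_N(j)$ be the supremum, over $F\in\mathcal K_j$ and $0\le t\le j$, of the Prokhorov distance between the law of $(T_j,\hat V_j)$ and its limit in Theorem~\ref{th-law}.

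By compactness, Remark~\ref{rem-unif}, and the continuity of $V_j$ and $D_j$, we have $\epsilon_N(j)\to0$ for each $j$. Choose $K=K_N\to\infty$ so slowly that $\epsilon_N(K)\le K^{-2}$ for large $N$. For fixed $F\in\mathcal F_\omega$ and $t\ge0$, there is then a coupling with $T^*\sim\mathcal N(tD_K,V_K)$ such that
\[
\frac{T_K}{\max(\hat V_K,1/K)^{1/2}}=(1+o_P(1))\frac{T^*}{\max(V_K,1/K)^{1/2}}+o_P(1).
\]
The case $t=0$ gives the level, and \eqref{eq-lim} gives the power.\qed

\subsection{The upper bound: proof of Theorem~\ref{th-power}(iii)}

Write $\II=\II(F)$, which is now finite. We may give the statistician $z(1-m),\dots,z(0)$ in addition to the sample. Let $\mathbf z=(z(1-m),\dots,z(N))$, with covariance $\Sigma$ and law $\mathsf P_0$. Let $\mathbf y=(0,\dots,0,y(1),\dots,y(N))$, seen as a polynomial function of $\mathbf z$. The observation is $\mathbf z+\delta\mathbf y$, with $\delta=t/\sqrt N$. The Jacobian of $\mathbf y$ is block triangular, and its nonzero diagonal blocks are the $\partial\psi(\ul z(n))$. Put
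\[
\Delta_N=\frac{\mathbf z^T\Sigma^{-1}\mathbf y-\dv\mathbf y}{\sqrt N},\qquad
\mathcal J_N=\frac1N\Big(\mathbf y^T\Sigma^{-1}\mathbf y+\sum_{n=1}^N\tr\big(\partial\psi(\ul z(n))^2\big)\Big).
\]
Gaussian integration by parts and the isometry formula for the divergence \cite{NP} give
\begin{equation}\label{eq-ibp}
\E\{T(\bar F,\hat z)\Delta_N\}=\E\,\dot T(\bar F,\hat z,\hat y),\qquad \E\Delta_N^2=\E\mathcal J_N .
\end{equation}

\emph{Step 1: an upper bound on $\mathcal J_N$.} Let $Y(\nu)=\sum_{n=1}^Ny(n)e(-n\nu)$. By Parseval's identity,
\[
\mathbf y^T\Sigma^{-1}\mathbf y=\sup_{\mathbf v}\,(2\mathbf v^T\mathbf y-\mathbf v^T\Sigma\mathbf v)\le\int Y^*F^{-1}Y\,d\nu .
\]
Let $\mathcal J_N^+\ge\mathcal J_N$ be obtained by making this replacement. We claim that $\mathcal J_N^+\to\II$ in $L^1$.

The process $z$ is ergodic, since it is Gaussian and has a spectral density. This deals with the sum of traces. It also gives $N^{-1}\int Y^*PY\to\int\tr(PF_\psi)$ in $L^1$ for each trigonometric polynomial $P$. Now $N^{-1}\E YY^*$ is a Fej\'er mean of $F_\psi$, so it converges to $F_\psi$ in $L^1$. Hence
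\[
\limsup_N\ \E\Big|\frac1N\int Y^*(F^{-1}-P)Y\Big|\le\int|F^{-1}-P|\,\tr F_\psi .
\]
The right side tends to zero when $P$ runs through the Fej\'er means of the bounded function $F^{-1}$. This proves the claim.

\emph{Step 2: the limit of $\Delta_N$.} By \eqref{eq-ibp} and Propositions~\ref{prop-null} and~\ref{prop-mean}, for every $K$,
\begin{equation}\label{eq-hilbert}
0\le\E\big(T(\bar F,\hat z)-\Delta_N\big)^2=V_K-2D_K+\E\mathcal J_N+o(1).
\end{equation}
With \eqref{eq-lim}, this gives $\liminf\E\mathcal J_N\ge\II$. By Step~1, $\E(\mathcal J_N^+-\mathcal J_N)\to0$, so $\mathcal J_N\to\II$ in $L^1$. The limit of \eqref{eq-hilbert} is then $V_K-2D_K+\II$, which tends to zero as $K\to\infty$. By Proposition~\ref{prop-null}, $\Delta_N$ converges in law to $\mathcal N(0,\II)$.

\emph{Step 3: the likelihood ratio.} The convex set $\mathcal B=\{\max_n|z(n)|\le\log N\}$ has probability tending to one. On $\mathcal B$, the Jacobian of $\delta\mathbf y$ has operator norm $O(N^{-1/2}\log^QN)$. So for large $N$, the map $\mathbf z\mapsto\mathbf z+\delta\mathbf y$ is injective there, with invertible Jacobian. Let $\mathsf P_1$ be the image under this map of $\mathsf P_0$ restricted to $\mathcal B$. It differs from the law under $H_t$ by $o(1)$ in total variation. Its density $\ell$ with respect to $\mathsf P_0$ satisfies, for $\mathbf z\in\mathcal B$,
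\begin{align*}
\log\ell(\mathbf z+\delta\mathbf y)&=\delta\,\mathbf z^T\Sigma^{-1}\mathbf y+\frac{\delta^2}2\mathbf y^T\Sigma^{-1}\mathbf y-\sum_{n=1}^N\log\det\big(\mathrm{Id}+\delta\,\partial\psi(\ul z(n))\big)\\
&=t\Delta_N+\frac{t^2}2\mathcal J_N+o(1).
\end{align*}
Under $\mathsf P_1$, $\log\ell$ thus converges in law to $\mathcal N(s^2/2,s^2)$, where $s=t\sqrt\II$. For any test $0\le\phi\le1$ and any $\lambda>0$,
\[
\int\phi\,d\mathsf P_1\le\lambda\int\phi\,d\mathsf P_0+\int(1-\lambda/\ell)_+\,d\mathsf P_1 .
\]
Take $\log\lambda=sc_\alpha-s^2/2$. The last integral tends to $\Phi(s-c_\alpha)-\lambda\alpha$, and the bound follows.\qed

\section{Particular case: memoryless distortions}\label{sec-white}

\subsection{Components with a common color: proof of Theorem~\ref{th-white}}

Let $\psi_q$ be the term of order $q$ in \eqref{eq-psi}, and let $f^{*q}$ be the $q$-fold convolution of $f$. Wick's formula gives $F_\psi=\sum_qf^{*q}\,\E\{\psi_q\psi_q^T\}$. The second term of \eqref{eq-I} depends only on $S$. Hence
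\[
\II(fS)-\II(S)=\sum_{q=2}^Q\E\{\psi_q^TS^{-1}\psi_q\}\Big(\int\frac{f^{*q}}f-1\Big).
\]
The function $f^{*(q-1)}$ is even and has integral one. Exchanging the two variables of integration gives
\begin{equation}
\boxed{\int\frac{f^{*q}}f-1=\frac12\iint f^{*(q-1)}(\nu-\nu')\,\frac{(f(\nu)-f(\nu'))^2}{f(\nu)f(\nu')}\,d\nu\,d\nu'}
\end{equation}
Since $f^{*(q-1)}>0$ almost everywhere, this is positive unless $f$ is constant.\qed

\medskip
The formula has a simple meaning. A nonlinearity moves power towards frequencies at which the undistorted signal is weak, and the distortion is easier to see there.

The assumption of a common color cannot be dropped. Take two independent components of unit variance, with spectra $f_1$ and $f_2=(1+f_1*f_1)/2$, and let $\psi=(0,z_1^2-1)$. Then $\II=4\int(f_1*f_1)/(1+f_1*f_1)$. This equals $2$ for white noise, and tends to zero as $f_1$ concentrates at frequency zero.

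\subsection{Comparison with the kurtosis in the scalar case $(p=1)$}

Let $S=1$ and $\psi(z)=z^3-3z$. This is the distortion against which the kurtosis is locally optimal for independent samples. Under $H_t$, the sample kurtosis is shifted by $24t/\sqrt N$ to first order. Under the mixing condition of \cite{EMC}, the one-sided kurtosis test therefore has limiting power $\Phi(t\sqrt{\II_{\rm kurt}}-c_\alpha)$. For $f>0$ almost everywhere,
\[
\II_{\rm kurt}=\frac{24}{\sum_{\tau\in\ZZ}S(\tau)^4}\ \le\ 24\ \le\ 18+6\int\frac{f^{*3}}f=\II(f).
\]
Color thus moves the two quantities in opposite directions. For the autoregression with $S(\tau)=b^{|\tau|}$,
\[
\II_{\rm kurt}=24\,\frac{1-b^4}{1+b^4},\qquad \II(f)=24+12b^2 .
\]
At $b=0.8$, the coefficient used in the experiments of \cite{EMC}, these values are $10.05$ and $31.68$. The kurtosis then needs asymptotically $3.15$ times as many samples as the optimal test. The ratio is unbounded as $b\to1$. For fractionally integrated noise with memory parameter $3/8\le d<1/2$, the sum of $S(\tau)^4$ diverges, whereas all three parts of Theorem~\ref{th-power} apply and $\II(f)>24$.

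\section{Concluding remarks}

Weak nonlinear distortions with positive information can be detected at the rate $N^{-1/2}$ for every full-rank spectral density, however slowly the covariances decay. For a given polynomial distortion and a density bounded below, ignorance of the spectrum costs an arbitrarily small amount of limiting power. For memoryless distortions of a scalar process, the loss suffered by the kurtosis under correlation is due to the choice of statistic.

The results are asymptotic, and they are not uniform over all spectra. We have not studied the choice of $K$ in finite samples. Three questions are left open: whether a data-driven $K$ attains $\pi(t,F)$ without a prescribed modulus $\omega$; whether the upper bound holds for all densities that are not bounded below; and what happens when the spectral measure has a singular part.

\section{Appendices}\label{sec-app}

\subsection{Estimated weights: proof of Lemma~\ref{lem-weights}}\label{app-weights}

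Let $R$ be $B$ or $K$, and let $\bar F_R$ be the expectation of $\hat F_R$ under $H_0$.

\emph{Means.} We have
\[
|u_R(v)u_R(v)^*-u_R(v')u_R(v')^*|\le|v-v'|(|v|+|v'|).
\]
By \eqref{eq-close}, replacing $\hat z$ by $\xi$ changes $\bar F_R$ by $o_*(1)$, both in $L^1$ and on average over the grid. With $\xi$ in place of $\hat z$ and $R=B$, the expected arc averages converge uniformly to $F^\circ$, because $F^\circ$ is continuous and $B\to\infty$. This proves \eqref{eq-Fclose}, and also $\bar F\to F$ in $L^1$. In the same way, $\bar F_K(\nu)$ converges in $L^1$ to $\E\{u(\eta)u(\eta)^*\}$, where $\eta$ is circular with covariance $F(\nu)$.

\emph{Fluctuations.} The map $u_Ru_R^*$ is $2\sqrt R$-Lipschitz. By \eqref{eq-interp} and Lemma~\ref{lem-cov}, each arc average has variance at most $CB^3/L$ under $H_0$. Hence
\begin{equation}\label{eq-Ffluct}
\E\sup_\nu|\hat F_R-\bar F_R|^2\le CB^4/L\qquad\text{under }H_0 .
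\end{equation}
Let $s^2=t^2N^{-1}\sum_k|\hat y_k|^2$, which is $O_P(1)$ by \eqref{eq-bessel}. Passing from $H_0$ to $H_t$ changes each arc average by at most $CBs/\sqrt L$. So $\sup_\nu|\hat F_R-\bar F_R|=O_P(B^2/\sqrt L)$ under $H_t$ as well. Comparing \eqref{eq-Vhat} with \eqref{eq-V2}, bounded convergence gives $\hat V_K\to V_K$ in probability.

\emph{Replacement.} In \eqref{eq-rows}, split each sequence further according to the $2B$ arcs. For $P$ constant on the arcs, we obtain
\[
T(P,\hat x)=\sum_jb_j(P)\,\cT_j ,
\]
with $O(B^{Q+1})$ terms. The coefficients $b_j$ are uniformly Lipschitz in the values of $P$. The $\cT_j$ are forms \eqref{eq-cT} that do not involve $P$. By Lemmas~\ref{lem-var} and~\ref{lem-pert}, for each $s_0$ the quantity $\E\{|\cT_j|\,1_{s\le s_0}\}$ is bounded uniformly in $j$ and $N$. Therefore
\[
T(\hat F,\hat x)-T(\bar F,\hat x)=O_P(B^{Q+3}/\sqrt L)=o_P(1).
\]
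Under $H_0$, Lemma~\ref{lem-var}, \eqref{eq-Ffluct} and the Cauchy--Schwarz inequality give $\E|T_K|\le C+CB^{Q+3}/\sqrt L$. Here $C$ depends on $F$ only through an upper bound on $\tr S$.\qed

\subsection{The information: proof of Lemma~\ref{lem-I}}\label{app-I}

Different Hermite orders are orthogonal in both terms of \eqref{eq-I}, so we may assume $\psi=\psi_q$. Write $\Lambda^A=(q+1)^{-1}\sum_i\lambda_i$. By symmetry,
\[
(q+1)!\int\E|\Lambda^A|^2=q!\int\E|\lambda_0|^2+q\,q!\int\E\lambda_0\bar\lambda_1 .
\]
The computation below shows that the last integral converges absolutely, so this identity also holds when the first one is infinite.

Let $v=A_q[\ul\eta_1,\dots,\ul\eta_q]$. Averaging over $\eta_0$ gives $\E|\lambda_0|^2=\E\{v^*F(-\nu_0)^{-1}v\}$. By Wick's formula, $F_\psi(\nu)$ is $q!$ times the integral of $\E\{vv^*\}$ over $\nu_1+\dots+\nu_q=\nu$. Hence the first term equals $\int\tr(F^{-1}F_\psi)$.

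For a vector $v'$ attached to the frequency $\nu$, write
\[
A_q[\ul v',\ul\eta_2,\dots,\ul\eta_q]=\sum_{s=0}^me(-s\nu)R_sv',
\]
where the $p\times p$ matrices $R_s$ depend on $\ul\eta_2,\dots,\ul\eta_q$. Averaging over $\eta_0$ and $\eta_1$ gives
\[
\E\lambda_0\bar\lambda_1=\sum_{s,s'=0}^me(-s\nu_1+s'\nu_0)\,\E\tr(R_s\bar R_{s'}).
\]
This is bounded by $C\prod_{i\ge2}\tr F(\nu_i)$. Substitute $\nu_0=-\nu_1-\dots-\nu_q$ and integrate over $\nu_1$. Only the term $s=s'=0$ remains. Another application of Wick's formula gives
\[
q^2(q-1)!\int\E\tr(R_0\bar R_0)\,d\nu_2\cdots d\nu_q=\E\tr\big(\partial\psi(\ul z(0))^2\big),
\]
which is the second term of \eqref{eq-I}.\qed

\subsection{Unknown distortion: proof of Corollary~\ref{cor-omni}}

Enumerate the quadruples $(m,q,K,A_q)$, where $A_q$ runs through a basis of the symmetric $q$-linear maps. Let $T^{(1)},T^{(2)},\dots$ be the corresponding statistics. By Lemma~\ref{lem-weights}, there are positive, finite, nondecreasing functions $C_j(\sigma)$ such that $\E|T^{(j)}|\le C_j(\sigma)$ under $H_0$, for all $N$, whenever $\tr S\le\sigma$.

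Put $\hat\sigma=1+N^{-1}\sum_n|x(n)|^2$, and reject if
\[
|T^{(j)}|>2^jC_j(\hat\sigma)/\alpha\quad\text{for some }j\le N .
\]
By ergodicity, $\tr S\le\hat\sigma\le\tr S+2$ with probability tending to one, under $H_0$ and under $H_t$. Markov's inequality and a union bound give the level.

Suppose the component $\Gamma_q$ has positive information. By \eqref{eq-lim}, the target $A_q=\Gamma_q$ gives $D_K>0$ for some $K$. Since $D_K$ is linear in $A_q$, it is nonzero for some basis element. By Theorem~\ref{th-law}, the corresponding $T^{(j)}$ has a normal limit whose mean is a nonzero multiple of $t$ and whose variance does not depend on $t$. Its threshold is at most $2^jC_j(\tr S+2)/\alpha$ with probability tending to one. The power statement follows.

Finally, let $p=1$ and $m=0$. The first term of \eqref{eq-I} is positive for every nonzero Hermite component of order at least two, and the second is nonnegative. Every non-affine $\varphi$ has such a component.\qed

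\end{document}
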